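\documentclass{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\st}{\mathsf{t}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Langevin Quasi-Monte Carlo without a Bias Floor}
\author{Claude}
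\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin quasi-Monte Carlo (LQMC) runs the unadjusted Langevin recursion on designed inputs in place of independent Gaussians. For strongly log-concave targets, Liu (2023) bounded the error of the average of $n$ iterates by $C_1n^{-1+\delta}+C_2h^{1/2}$. The constant $C_1$ depends on the step size $h$ in an uncontrolled way, so no rate of convergence to the true expectation follows. We show that the second term can be removed. For Gevrey potentials and test functions, and any $J$ distinct step sizes proportional to $h$, there are deterministic inputs, independent of the target, with error $O(n^{o(1)}/(nh)+h^{2J+1})$ uniformly in $n$ and $h$. Consequently a single array of inputs, which depends only on the dimension and has asymptotically equal step sizes, gives total error $O(n^{-1+\delta})$ for every $\delta>0$. The method uses plain Euler steps and an equal-weight average. No equal-weight rule has a better exponent, even if the target is known.
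\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics come down to an expectation $\pi(f)$ under a density $\pi\propto e^{-U}$ on $\R^d$. Langevin Monte Carlo (LMC) estimates it by averaging $f$ along a noisy gradient descent on $U$. The error has two sources, the finite length of the run and the positive step size $h$. A smaller step reduces the second and increases the first. With independent Gaussian noise, the best compromise gives a root mean squared error of order $n^{-1/3}$ after $n$ gradient evaluations.

For integration over a cube, quasi-Monte Carlo (QMC) attains an error close to $n^{-1}$. \citet{liu} brought QMC inputs to LMC and proved the bound $C_1n^{-1+\delta}+C_2h^{1/2}$. The bound concerns a fixed $h$, and it levels off at $h^{1/2}$. It leaves open whether the \emph{total} error of a Langevin average can decay at the QMC rate. Controlling $C_1$ would not be enough. The finite run costs at least order $1/(nh)$ whatever the inputs are, and inputs that imitate independent Gaussians inherit a bias of order $h$. These two terms balance at $n^{-1/2}$.

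This paper makes three contributions. First, we construct inputs, independent of $U$ and $f$, whose error is at most
\[
C\Big(\frac{n^{o(1)}}{nh}+h^{2J+1}\Big)
\]
with $C$ independent of $n$ and $h$ (Theorem~\ref{thm}). Here $J$ is the number of distinct step sizes, which may be as close to $h$ as we like. Second, we deduce that one array of inputs attains total error $O(n^{-1+\delta})$ for all strongly convex, $L$-smooth Gevrey potentials and all Gevrey test functions (Corollary~\ref{cor}). This covers polynomial moments in Bayesian linear and logistic regression with Gaussian priors. For merely Lipschitz $\nabla U$ and $f$, the same array satisfies a bound of Liu's form with no variation hypothesis. Third, we show that the term $1/(nh)$ and the exponent $1$ are both optimal, and that the variation hypothesis of the earlier theorem fails in the most basic examples. Table~\ref{tab} compares the rates.

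\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Total error with $n$ gradients\\
\midrule
LMC \citep{vollmer} & $n^{-1/3}$\\
LMC with the noise of \citet{lm} & $n^{-2/5}$\\
Multilevel LMC \citep{giles} & $n^{-1/2}$\\
LQMC \citep{liu} & $C_1(h)\,n^{-1+\delta}+C_2h^{1/2}$\\
This paper, constant step size & $n^{-3/4+\delta}$\\
This paper, nearly constant step size & $n^{-1+\delta}$\\
Lower bound for all equal-weight rules & $n^{-1-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Rates for smooth problems in fixed dimension. The first three are root mean squared errors. The last three are worst-case errors.}
\label{tab}
\end{table}

Section~\ref{sec:background} recalls the known bounds and discusses earlier work. Section~\ref{sec:lqmc} describes the algorithm and its inputs. Section~\ref{sec:theory} states the results and their limitations. All proofs are in Appendix~\ref{sec:proofs}.

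\section{Backgrounds}
\label{sec:background}

\subsection{Langevin Monte Carlo}

Given step sizes $h_k>0$ and vectors $\xi_k\in\R^d$, the Langevin recursion and its estimator are
\begin{equation}
\label{eq:lmc}
\theta_k=\theta_{k-1}-h_k\nabla U(\theta_{k-1})+\eta_k,\qquad \eta_k=\sqrt{2h_k}\,\xi_k,\qquad
\hat\mu_n=\frac1n\sum_{k=1}^nf(\theta_k).
\end{equation}
We call $(h_k,\xi_k)_{k=1}^n$ the \emph{driving sequence}. Standard LMC takes $h_k=h$ and independent standard Gaussian $\xi_k$. For smooth problems its mean squared error is $O(1/(nh)+h^2)$ \citep{vollmer}. The bias is present already for $\pi=\mathcal N(0,1)$, where the stationary variance of the chain is $1/(1-h/2)$.

\subsection{Quasi-Monte Carlo}
\label{sec:qmc}

The Koksma--Hlawka inequality bounds the error of an equal-weight rule on a cube by the star discrepancy of its points times the Hardy--Krause variation of the integrand. \citet{liu} applies it to \eqref{eq:lmc} with $h_k=h$ and $\xi_k=\Phi^{-1}(\mathbf u_k)$. Here $\Phi$ is the Gaussian distribution function, and the $\mathbf u_k\in(0,1)^d$ come from the full period of a linear-feedback shift register (LFSR), a finite form of a completely uniformly distributed (CUD) sequence.

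Let $\bar f_\ell(\mathbf u_1,\dots,\mathbf u_\ell)$ be the mean of $f(\theta_\ell)$ over $\theta_0\sim\pi$ with the inputs held fixed. Theorem 4.1 of \citet{liu} assumes that $U$ is $L$-smooth and $M$-strongly convex, that $h\le2/(L+M)$, that $f$ is bounded and $1$-Lipschitz, and that $\bar f_\ell$ has finite Hardy--Krause variation for $\ell=\lceil\frac12\log_{1-hM}h\rceil$. Under coprimality conditions on the period $n$, it concludes that
\begin{equation}
\label{eq:liu}
|\hat\mu_n-\pi(f)|\le C_1n^{-1+\delta}+C_2h^{1/2}.
\end{equation}
The constant $C_1$ depends on $\ell$ and on the variation, and $C_2$ contains $\max_{k\le n}\|\theta_k\|$. The discrepancy estimate in the proof has the factor $n^{-1}(\log n)^{d\ell+1}$ with $\ell\asymp h^{-1}\log(1/h)$. It therefore gives no information once $h\le1/\log n$.

\subsection{Related work}

CUD inputs were used for stochastic differential equations by \citet{hofmann}, and for Markov chain Monte Carlo by \citet{owentribble} and \citet{cdo}. The reduction of a contracting chain to a finite window of inputs, which we also use, appears in \citet{chen} and \citet{liu}. \citet{dr} and \citet{drz} prove that good driving sequences exist for a given chain, with discrepancy close to $n^{-1/2}$, and close to $n^{-1}$ under further assumptions. Their sequences may depend on the target. The survey of \citet[Section 9.4]{owen} records \eqref{eq:liu} for Langevin sampling. \citet{tanhe} extend Liu's analysis to gradient-free dynamics, again with a fixed window and a variation hypothesis. \citet{farell} reduces variance by coupling parallel chains, which leaves the bias unchanged. We know of no earlier bound of smaller order than $n^{-1/2}$ for the total error of \eqref{eq:lmc} with inputs that serve a whole nonparametric class of targets.

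A separate literature reduces the bias. \citet{lm} reach second order by correlating consecutive noise vectors. \citet{avz} derive order conditions for the invariant measure and simplify them by integration by parts. Extrapolation \citep{talay}, random grids \citep{alfonsi} and multilevel methods \citep{pages,giles} combine several runs with signed weights. Their statistical error decays no faster than $n^{-1/2}$.

Our proof borrows several ideas. Matching a truncated signature by a finitely supported law is the principle of cubature on Wiener space \citep{lv}. Giving the drift weight two in a rescaling is familiar from limit theorems on nilpotent groups \citep{bb}. Covering a class by small balls and expanding on each is the method of \citet{cd} for Kolmogorov widths. The partition by transcripts is the rectangle argument of communication complexity \citep{kn}. Rounding by linear dependence is the Shapley--Folkman argument; see \citet{bg}, and \citet{ll} for a related use in cubature. The new ingredients are a signed Langevin step that a small variation of the step size makes accurate to any order, its realization by a probability law, and a width bound that is uniform in $h$ on all of $\R^d$.

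\section{QMC for LMC}
\label{sec:lqmc}

We design the inputs in two steps. We first find a random driving sequence with very small bias. We then select one deterministic sequence that reproduces its expectations for all targets at once.

\subsection{LQMC algorithm}

Fix distinct numbers $s_1,\dots,s_J\in(0,1]$. All step sizes will lie in $\{s_1h,\dots,s_Jh\}$. The choice $J=1$, $s_1=1$ is the constant step recursion of \citet{liu}, with inputs $\mathbf u_k=\Phi(\xi_k)$. The first three lines of Algorithm~\ref{algo} use only the class parameters of Section~\ref{sec:theory}. They do not use $U$, $f$ or $\theta_0$.

\begin{algorithm}[h]
\caption{LQMC with balanced epochs}
\label{algo}
\begin{algorithmic}
\Require $n$, $h$, $s_1,\dots,s_J$, class parameters $(d,M,L,B,\kappa)$, initial value $\theta_0$
\State Take a law $\nu$ on blocks that satisfies \eqref{eq:match}.
\State Form the law $\nu_*$ of a good epoch and the function space $\cH$.
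\State Select good epochs $z_1,\dots,z_N$ that satisfy \eqref{eq:balance}, and concatenate them.
\For{$k\gets1,\dots,n$}
\State $\theta_k\gets\theta_{k-1}-h_k\nabla U(\theta_{k-1})+\sqrt{2h_k}\,\xi_k$
\EndFor
\Ensure $\theta_1,\dots,\theta_n$
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the driving sequence}
\label{sec:construction}

\paragraph{Blocks.}
Put $p=2J+1$ and $q=2p+1$. Let $\T$ be the algebra of real polynomials in noncommuting symbols $D_1,\dots,D_d,W_1,\dots,W_J$, with all monomials of degree above $q$ set to zero. Write $E_j=1+W_j$ and $\Delta=\sum_aD_a^2$.

A \emph{word} is a finite string of gradient letters $j\in\{1,\dots,J\}$ and translation letters $y\in\R^d$. Read from left to right, they stand for the maps $x\mapsto x-s_jh\nabla U(x)$ and $x\mapsto x+\sqrt h\,y$. The \emph{length} of a word is its number of gradient letters. Its \emph{signature} $S(\sw)\in\T$ is the ordered product of a factor $E_j$ for each letter $j$ and a factor $e^{y\cdot D}$ for each letter $y$. A word of length $K$ that begins with a gradient letter specifies $K$ steps of \eqref{eq:lmc}, after consecutive translations are added together. We call it a \emph{block}.

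By Hermite interpolation there are real weights $w_0,\dots,w_J,w_1',\dots,w_J'$ such that
\begin{equation}
\label{eq:hermite}
\frac1J\sum_{j=1}^J\int_0^{s_j}P(s)\,\rd s=w_0P(0)+\sum_{j=1}^J\big(w_jP(s_j)+w_j's_jP'(s_j)\big)
\end{equation}
for all polynomials $P$ of degree at most $2J$. Define
\[
A_j=\sum_aD_aE_jD_a,\qquad A_j'=A_j-E_j\Delta-s_j\sum_{a,b}D_aD_bE_jD_aD_b,
\]
\begin{equation}
\label{eq:G}
G_1=\sum_{j=1}^J\Big(\frac1JE_j+w_jA_j+w_j'A_j'\Big),\qquad G=G_1(1-w_0\Delta)^{-1}.
\end{equation}
The element $G$ describes one step that preserves $\pi$ up to $O(h^{p+1})$, but it is a \emph{signed} mixture of words. Lemma~\ref{lem:positive} shows that the signs disappear in a high power. There are an integer $K$ and a finitely supported probability law $\nu$ on blocks of length $K$ with
\begin{equation}
\label{eq:match}
\E_{\sw\sim\nu}S(\sw)=G^K.
\end{equation}
Both $K$ and $\nu$ depend only on $d$ and $s_1,\dots,s_J$.

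\paragraph{Stages and epochs.}
A \emph{stage} is a string of $\lceil1/h\rceil$ blocks from the support of $\nu$. Let $v_k$ be the sum of its first $k$ noise vectors $\eta$. Put $i_0=0$, and let $i_{l+1}$ be the first $i>i_l$ with $\|v_{iK}-v_{i_lK}\|\ge1$. The \emph{roughness} $\varrho\ge1$ of the stage is the number of indices $i_0,i_1,\dots$ that occur in it.

With $M$ the convexity parameter, set
\[
\lambda=\log n,\qquad c_0=M\min_js_j,\qquad \tau=\lceil2\lambda/c_0\rceil,\qquad \Lambda=\tau K\lceil1/h\rceil,\qquad N=\lceil n/\Lambda\rceil.
\]
An \emph{epoch} is a string of $\tau$ stages, so it has $\Lambda$ steps. It is \emph{good} if its roughness values satisfy $\sum_{t=1}^\tau\varrho_t^2\le C_*\tau$, where the constant $C_*$ is fixed after Lemma~\ref{lem:path}. Let $\cZ$ be the finite set of good epochs. Let $\nu_*$ be the law of an epoch of independent $\nu$-blocks, conditioned to be good.

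\paragraph{Balancing.}
The chain forgets its past within one epoch. The average of $f$ over an epoch is therefore nearly a function of that epoch and the preceding one. Lemma~\ref{lem:width} constructs a single linear space $\cH$ of functions on $\cZ^2$, of dimension $n^{o(1)}$, that approximates this function for every admissible $U$ and $f$. Lemma~\ref{lem:round} then provides $z_1,\dots,z_N\in\cZ$ such that
\begin{equation}
\label{eq:balance}
\Big|\sum_{i=2}^N\big(H(z_{i-1},z_i)-\nu_*^{\otimes2}(H)\big)\Big|\le8\dim(\cH)\,\|H\|_\infty\qquad\text{for all }H\in\cH.
\end{equation}

\section{Theoretical guarantee}
\label{sec:theory}

We keep the convexity assumption of \citet{liu}. We replace the variation hypothesis by derivative bounds that do not involve $h$.

\begin{assumption}
\label{as:convex}
The potential $U$ is $M$-strongly convex and $\nabla U$ is $L$-Lipschitz, where $0<M\le L$.
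\end{assumption}

\begin{assumption}
\label{as:gevrey}
For some $B\ge1$ and $\kappa\ge1$, we have $\|\theta_0\|\le B$, $\|\nabla U(0)\|\le B$, and for all $x\in\R^d$,
\[
|\partial^\alpha U(x)|\le B^{|\alpha|}(|\alpha|!)^\kappa\quad(|\alpha|\ge3),\qquad
|\partial^\alpha f(x)|\le B^{|\alpha|+1}(|\alpha|!)^\kappa(1+\|x\|)^B\quad(|\alpha|\ge0).
\]
\end{assumption}

Let $\cF=\cF(d,M,L,B,\kappa)$ be the set of triples $(U,f,\theta_0)$ that satisfy both assumptions. The case $\kappa=1$ covers polynomial $f$, and by Cauchy's estimates it covers linear and logistic regression with a Gaussian prior. The case $\kappa>1$ also admits smooth cutoffs.

\begin{theorem}[Error bound uniform in the step size]
\label{thm}
Let $s_1,\dots,s_J\in(0,1]$ be distinct, and let $0<\beta<\beta_0:=\frac1{(d+1)(\kappa d+2)}$. For every $n\ge1$ and $0<h\le\frac2{L+M}$ there is a deterministic driving sequence, with $h_k\in\{s_1h,\dots,s_Jh\}$, such that
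\[
\sup_{(U,f,\theta_0)\in\cF}\bigg|\frac1n\sum_{k=1}^nf(\theta_k)-\pi(f)\bigg|\le C\bigg(\frac{\exp\big((\log n)^{1-\beta}\big)}{nh}+h^{2J+1}\bigg).
\]
The constant $C$ depends only on $d,M,L,B,\kappa,\beta$ and $s_1,\dots,s_J$.
\end{theorem}

The first term is the integration error and the second is the discretization error. Because $C$ does not depend on $h$, we may take $h\asymp n^{-1/(2J+2)}$. The total error is then at most $n^{-1+1/(2J+2)+o(1)}$. A constant step size gives $n^{-3/4+o(1)}$. Letting $J$ grow slowly gives the QMC rate.

\begin{corollary}[No bias floor]
\label{cor}
For each $d$ there is a deterministic array $(h_{n,k},\xi_{n,k})_{1\le k\le n}$, with $\max_kh_{n,k}/\min_kh_{n,k}\to1$, whose $n$th row gives an estimator $\hat\mu_n$ with the following properties for every $\delta>0$.
\begin{enumerate}
\item[(a)] If Assumptions~\ref{as:convex} and~\ref{as:gevrey} hold with any constants, then $|\hat\mu_n-\pi(f)|\le Cn^{-1+\delta}$, where $C$ depends only on those constants, $d$ and $\delta$.
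\item[(b)] If Assumption~\ref{as:convex} holds and $f$ is $1$-Lipschitz, then for every $\sigma>0$,
\[
|\hat\mu_n-\pi(f)|\le C_\sigma n^{-1+\delta}+2(1+L/M)\sqrt d\,\sigma,
\]
where $C_\sigma$ does not depend on $n$.
\end{enumerate}
\end{corollary}

With $\sigma=h^{1/2}$, part (b) shows that this one array meets a guarantee of the form \eqref{eq:liu} for every value of $h$. It needs no variation hypothesis, and its second constant does not depend on the trajectory. The next result shows that the first term of Theorem~\ref{thm} and the rate in part (a) are optimal up to factors $n^{o(1)}$.

\begin{proposition}[Lower bounds]
\label{prop:lower}
There are $c,C>0$, depending only on the class $\cF$, for which the following hold.
\begin{enumerate}
\item[(a)] If $1/n\le h\le1/(2M)$, every driving sequence with $0<h_k\le h$ has worst-case error at least $c/(nh)$ on $\cF$.
\item[(b)] Let $\kappa>1$ and $U(x)=M\|x\|^2/2$. For any points $\theta_1,\dots,\theta_n\in\R^d$ there is $f$ with $(U,f,0)\in\cF$ and $|\hat\mu_n-\pi(f)|\ge c\,n^{-1}e^{-C\sqrt{\log n}}$.
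\end{enumerate}
\end{proposition}

Assumption~\ref{as:gevrey} asks for more smoothness than Lipschitz continuity. However, the hypothesis that it replaces fails in the simplest cases.

\begin{proposition}[The variation hypothesis]
\label{prop:hk}
Let Assumption~\ref{as:convex} hold, let $h<1/L$ and $\ell\ge2$, and let $f$ be bounded and continuous. If $\bar f_\ell$ has finite Hardy--Krause variation, then $z\mapsto\int f(z+y)\,\mu(\rd y)$ is constant for some probability measure $\mu$. If in addition $\pi$ is Gaussian, then $f$ is constant.
\end{proposition}

For example, $f(x)=\tanh x_1$ violates the variation hypothesis for every admissible $U$, because all its averages are strictly increasing in $z_1$. This $f$ satisfies Assumption~\ref{as:gevrey}.

These results concern rates in fixed dimension. We do not track how $C$ depends on $d$ or $J$, and we do not claim that the exponent $2J+1$ is the best possible for a given $J$. Our inputs are not CUD by design, and the theorem says nothing about LFSR inputs. Appendix~\ref{sec:compute} shows how to compute inputs offline in randomized polynomial time. That procedure is far more costly than an LFSR, and we report no numerical experiments.

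\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm}}

The letters $c,C$ denote positive constants with the dependence allowed in the theorem. They may change from line to line. We may assume $\kappa>1$, since a slight increase of $\kappa$ enlarges $\cF$ and preserves $\beta<\beta_0$. We may also assume that $n$ exceeds such a constant. For smaller $n$ the choice $\xi_k=0$ has bounded error, which is enough. A \emph{cube} is a set $a+[0,1)^d$ with $a\in\Z^d$.

Assumption~\ref{as:convex} gives the standard contraction
\begin{equation}
\label{eq:contract}
\|x-x'-s(\nabla U(x)-\nabla U(x'))\|\le(1-sM)\|x-x'\|,\qquad0\le s\le\tfrac2{L+M}.
\end{equation}
Thus a step contracts by $e^{-c_0h}$, a stage by $\gamma:=e^{-c_0}$, and an epoch by $e^{-c_0h\Lambda}\le n^{-2}$.

For epochs $z,z'$, let $F(z,z')=\Lambda^{-1}\sum_{k=\Lambda}^{2\Lambda-1}f(\theta_k)$ for the chain started at $0$ and driven by $z$ and then $z'$. For the chain started at $\theta_0$ and driven by good epochs $z_1,\dots,z_N$, let $\bar F_i$ be the average of $f(\theta_k)$ over $(i-1)\Lambda\le k<i\Lambda$. The index sets $\{1,\dots,n\}$ and $\{\Lambda,\dots,N\Lambda-1\}$ differ in at most $2\Lambda$ elements, and $(N-1)\Lambda\le n$. Hence
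\begin{equation}
\label{eq:decomp}
|\hat\mu_n-\pi(f)|\le(\mathrm I)+(\mathrm{II})+(\mathrm{III})+\frac{2\Lambda}n\max_{k\le N\Lambda}|f(\theta_k)-\pi(f)|,
\end{equation}
where
\begin{gather*}
(\mathrm I)=\frac\Lambda n\sum_{i=2}^N|\bar F_i-F(z_{i-1},z_i)|,\qquad
(\mathrm{II})=|\nu_*^{\otimes2}(F)-\pi(f)|,\\
(\mathrm{III})=\frac\Lambda n\Big|\sum_{i=2}^N\big(F(z_{i-1},z_i)-\nu_*^{\otimes2}(F)\big)\Big|.
\end{gather*}
These are the truncation, discretization and integration errors. Before bounding them, we show that $\nu$ exists.

\begin{lemma}[Removing the signs]
\label{lem:positive}
For all sufficiently large $K$, there is a finitely supported probability law $\nu$ on blocks of length $K$ that satisfies \eqref{eq:match}.
\end{lemma}

\begin{proof}
\emph{Rescaling.} Put $X_j=\log E_j$, $X_0=J^{-1}\sum_jX_j$ and $Y_j=X_j-X_0$, so that $\sum_jY_j=0$. Let $\mathbb V$ be the span of the $Y_j$ and the $D_a$. Since $X_j$ equals $W_j$ plus terms of higher degree, $X_0$ and a basis of $\mathbb V$ again generate $\T$ freely up to degree $q$. So there is an automorphism $\delta_K$ of $\T$ with $\delta_KX_0=X_0/K$ and $\delta_Kv=v/\sqrt K$ for $v\in\mathbb V$.

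Taking $P=1$ in \eqref{eq:hermite} gives $\sum_{j=0}^Jw_j=\bar s:=J^{-1}\sum_js_j>0$. We have $\delta_KA_j=\Delta/K+O(K^{-3/2})$ and $\delta_KA_j'=O(K^{-3/2})$. Expanding $E_j=e^{X_0+Y_j}$ in \eqref{eq:G} now gives
\[
\delta_KG=1+\frac{X_0+\Gamma}K+O(K^{-3/2}),\qquad \Gamma=\frac1{2J}\sum_jY_j^2+\bar s\Delta=\frac12\sum_iV_i^2.
\]
Here the $V_i$ are the elements $Y_j/\sqrt J$ and $\sqrt{2\bar s}\,D_a$, which span $\mathbb V$. It follows that $\delta_KG^K\to e^{X_0+\Gamma}$.

\emph{The limit.} Let $\Sigma$ be the closure of the set of finite products $\prod_le^{t_lX_0+v_l}$ with $v_l\in\mathbb V$, $t_l\ge0$ and $\sum_lt_l=1$. Consider the linear Stratonovich equation $\rd Z_t=Z_t(X_0\,\rd t+\sum_iV_i\circ\rd B^i_t)$, $Z_0=1$, with independent Brownian motions $B^i$. It\^o's formula gives $\E Z_1=e^{X_0+\Gamma}$. The support theorem (\citealp{sv}; see also \citealp[Chapters 13 and 19]{fv}) says that the support of $Z_1$ is the closure of the endpoints obtained by replacing the $B^i$ with piecewise linear paths. This support is $\Sigma$.

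Let $\mathbb L$ be the affine hull of $\Sigma$. Every word $\sw$ of length $K$ has $\delta_KS(\sw)\in\Sigma$. Each $D_a$ is a linear combination of elements $e^{tD_a}$, because $e^{tD_a}$ is a polynomial in $t$. Hence $G$ is a linear combination of signatures of words of length one. Its coefficients sum to the constant term of $G$, which is $1$. Therefore $\delta_KG^K\in\mathbb L$.

\emph{Density.} Let $\Sigma_K$ be the set of $\delta_KS(\sw)$ over blocks $\sw$ of length $K$. We claim that $\operatorname{dist}(Z,\Sigma_K)\to0$ for each $Z\in\Sigma$. Every element of $\mathbb V$ has the form $y\cdot D+\sum_jt_jY_j$ with all $t_j\ge0$. By the Lie product formula, it suffices to treat finite products of factors $e^{y\cdot D}$, $e^{tY_j}$ and $e^{tX_0}$, with $t\ge0$ and total $X_0$-time one.

Represent $e^{y\cdot D}$ by the letter $\sqrt K\,y$. Represent $e^{tY_j}$ by $\lfloor t\sqrt K\rfloor$ copies of the letter $j$. For $e^{tX_0}$ with $t>0$, use $tK/(2J)-O(\sqrt K)$ copies of the palindrome $1,\dots,J,J,\dots,1$. Its rescaled signature is $1+2JX_0/K+O(K^{-3/2})$, because $\sum_jY_j=0$ and the commutators of degree two cancel by symmetry. Choose the numbers of palindromes so that the total length is between $K-2J$ and $K-1$, and complete the word with gradient letters at the front. The rescaled signatures of these blocks converge to the given product.

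\emph{Separation.} Suppose that $\delta_KG^K$ lies outside the convex hull of $\Sigma_K$ for infinitely many $K$. For these $K$ there are affine functions $\phi_K$ on $\mathbb L$, with linear parts of norm one, such that $\phi_K(\delta_KG^K)=0$ and $\phi_K\ge0$ on $\Sigma_K$. A subsequence converges to a nonconstant affine function $\phi$ with $\phi\ge0$ on $\Sigma$ and $\E\phi(Z_1)=\phi(e^{X_0+\Gamma})=0$. Then $\phi$ vanishes on the support $\Sigma$, hence on $\mathbb L$, a contradiction. So $\delta_KG^K$ is a finite convex combination of points of $\Sigma_K$ for all large $K$. Apply $\delta_K^{-1}$.
\end{proof}

Fix $K$ and $\nu$ from now on. The coefficient of $D_a$ in $S(\sw)$ is the $a$th coordinate of the total translation of $\sw$. Since $G$ is even in the $D$'s, the total translation has mean zero under $\nu$.

\begin{lemma}[Size of the trajectories]
\label{lem:path}
\begin{enumerate}
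\item[(a)] A stage of independent $\nu$-blocks satisfies $\E e^{c\varrho^2}\le C$.
\item[(b)] Drive the chain from $x$ by any stages with roughness values $\varrho_1,\varrho_2,\dots$. Let $R_t$ be the largest $\|\theta_k\|$ in stage $t$, endpoints included. Then
\[
R_t\le C\Big(\gamma^t\|x\|+\sum_{u\le t}\gamma^{t-u}\varrho_u\Big),
\]
and at most $C(\varrho_t+R_t)$ cubes lie within distance $1$ of the iterates of stage $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The walk $(v_{iK})_i$ has i.i.d.\ centered increments bounded by $C\sqrt h$. Extend it to an infinite walk. The gaps $i_{l+1}-i_l$ are then i.i.d. By the maximal form of Hoeffding's inequality, a gap is at most $\lceil1/h\rceil/m$ with probability at most $2de^{-cm}$. If $\varrho>2m$, at least $m$ of the first $2m$ gaps are this short. Hence $\Pr(\varrho>2m)\le(8d)^me^{-cm^2}$, which proves (a).

(b) Number the steps from the start of stage $t$, and put $y_k=\theta_k-v_k$. The indices split into $\varrho_t$ intervals, on each of which $v$ has diameter at most $C$. Also $\|v_k\|\le C\varrho_t$. Since $y_k=y_{k-1}-h_k\nabla U(y_{k-1}+v_{k-1})$, inequality \eqref{eq:contract} gives
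\[
\|y_k\|\le(1-c_0h)\|y_{k-1}\|+h\|\nabla U(v_{k-1})\|\le(1-c_0h)\|y_{k-1}\|+Ch\varrho_t.
\]
So $\|\theta_k\|\le e^{-c_0hk}\|y_0\|+C\varrho_t$. Iterating over the stages gives the bound on $R_t$.

A stage has at most $C/h$ steps, so $\sum_k\|y_k-y_{k-1}\|\le C(1+R_t)$. Thus the indices also split into at most $C(1+R_t)$ intervals on which $y$ has diameter at most $1$. The common refinement has at most $C(\varrho_t+R_t)$ intervals, and $\theta$ has diameter at most $C$ on each.
\end{proof}

We record three consequences. Under independent $\nu$-blocks,
\begin{equation}
\label{eq:moments}
\sup_k\E\|\theta_k\|^u\le C_u(1+\|x\|)^u\qquad\text{for every }u\ge1.
\end{equation}
By Chernoff's bound, we can fix $C_*$ so that an epoch of independent blocks is good with probability at least $1-n^{-2}$. Finally, along any string of good epochs with $\|x\|\le B$,
\begin{equation}
\label{eq:radius}
\|\theta_k\|\le C\sqrt\lambda\qquad\text{for all }k.
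\end{equation}

\begin{lemma}[Upper bound on the discretization error]
\label{lem:bias}
We have $(\mathrm{II})\le C(h^p+1/n)$.
\end{lemma}

\begin{proof}
\emph{From signatures to operators.} Let $\|\varphi\|_{r,u}=\max_{|\alpha|\le r}\sup_x|\partial^\alpha\varphi(x)|(1+\|x\|)^{-u}$. Say that a linear operator $\mathcal R$, depending on $h$ and $U$, has \emph{order $m$} if there is an integer $e$ such that
\[
\|\mathcal R\varphi\|_{r,u+e}\le C_{r,u}h^m\|\varphi\|_{r+e,u}\qquad\text{for all }r,u\ge0,
\]
uniformly in $h$ and $U$. Orders add under composition.

Put $\cE_s\varphi(x)=\varphi(x-s\nabla U(x))$. For $X\in\T$, let $[X]$ be the operator obtained by substituting $\sqrt h\,\partial_a$ for $D_a$ and $\cE_{s_jh}-I$ for $W_j$. These two operators have orders $1/2$ and $1$. Thus $[XY]-[X][Y]$ has order $(q+1)/2=p+1$. By Taylor's formula, so does the difference between translation by $\sqrt h\,y$ and $[e^{y\cdot D}]$.

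For one $\nu$-block started at $x$, define
\[
\cP\varphi(x)=\E\varphi(\theta_K),\qquad \cA\varphi(x)=\frac1K\sum_{k=0}^{K-1}\E\varphi(\theta_k).
\]
Composition operators multiply from left to right in the order of time. So \eqref{eq:match} shows that $\cP-[G]^K$ has order $p+1$.

The same identity determines $\cA$. Let $\mathsf R$ be the linear map that deletes the last symbol of a monomial ending in some $W_j$, and sends all other monomials, including $1$, to zero. Modulo terms of degree $q$,
\[
\mathsf R(XY)=X\,\mathsf R(Y)+\mathsf R(X)\qquad\text{whenever $Y$ has constant term }1.
\]
We have $\mathsf R(E_j)=1$ and $\mathsf R(e^{y\cdot D})=0$. Hence $\mathsf RS(\sw)$ is the sum of the signatures of the $K$ prefixes of $\sw$ that end just before a gradient letter. These prefixes produce $\theta_0,\dots,\theta_{K-1}$. From \eqref{eq:G} we get $\mathsf R(G)=1$, so $\mathsf R(G^K)=\sum_{k<K}G^k$ modulo degree $q$. Applying $\mathsf R$ to \eqref{eq:match} shows that $\cA-K^{-1}\sum_{k<K}[G]^k$ has order $q/2\ge p$.

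\emph{One signed step.} In this paragraph subscripts $a,b$ on $U$ and $\varphi$ denote partial derivatives, and repeated indices are summed. All moments of $\pi$ are bounded uniformly over $\cF$. Integration by parts gives
\[
\psi(s):=-\frac{\rd}{\rd s}\pi(\cE_s\varphi)=\pi(U_a\cE_s\varphi_a)=\pi(\partial_a\cE_s\varphi_a).
\]
The chain rule, differentiation in $s$, and two further integrations by parts give, respectively,
\begin{gather*}
\psi(s)=\pi(\cE_s\varphi_{aa})-s\,\pi(U_{ab}\cE_s\varphi_{ab}),\qquad
\psi'(s)=-\pi(U_aU_b\cE_s\varphi_{ab}),\\
\pi(\partial_a\partial_b\cE_s\varphi_{ab})=\pi\big((U_aU_b-U_{ab})\cE_s\varphi_{ab}\big).
\end{gather*}
Together they yield $s\psi'(s)=\psi(s)-\pi(\cE_s\varphi_{aa})-s\,\pi(\partial_a\partial_b\cE_s\varphi_{ab})$. Therefore the function $P(s)=h\psi(sh)$ satisfies
\begin{gather*}
\int_0^{s_j}P(s)\,\rd s=\pi(\varphi)-\pi([E_j]\varphi),\qquad P(0)=\pi([\Delta]\varphi),\\
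P(s_j)=\pi([A_j]\varphi),\qquad s_jP'(s_j)=\pi([A_j']\varphi).
\end{gather*}
On $[0,1]$ we have $|P^{(2J+1)}|\le C_uh^{p+1}\|\varphi\|_{p+1,u}$. So \eqref{eq:hermite} holds for this $P$ up to an error of that size. In other words,
\[
|\pi([G_1]\varphi)-\pi([1-w_0\Delta]\varphi)|\le C_uh^{p+1}\|\varphi\|_{p+1,u}.
\]
Apply this to $[(1-w_0\Delta)^{-1}]\varphi$. We get $|\pi([G]\varphi)-\pi(\varphi)|\le C_uh^{p+1}\|\varphi\|_{r,u}$ for some fixed $r$ and all $u$. The operator $[G]$ has order $0$, so the bound extends to $[G]^k$ for $k\le K$ after increasing $r$. Consequently, for some fixed $r$,
\begin{equation}
\label{eq:local}
|\pi(\cP\varphi)-\pi(\varphi)|\le Ch^{p+1}\|\varphi\|_{r,B+1},\qquad|\pi(\cA f)-\pi(f)|\le Ch^p.
\end{equation}

\emph{Many blocks.} For fixed inputs, the derivatives of $\theta_k$ in the initial point satisfy $\|\partial^\alpha\theta_k\|\le C_\alpha e^{-c_0hk}$ for $|\alpha|\ge1$. For $|\alpha|=1$ this is \eqref{eq:contract}. For $|\alpha|\ge2$, the chain rule and induction on $|\alpha|$ give
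\[
\|\partial^\alpha\theta_{k+1}\|\le e^{-c_0h}\|\partial^\alpha\theta_k\|+C_\alpha he^{-2c_0hk},\qquad\partial^\alpha\theta_0=0,
\]
because every remaining term contains at least two derivatives of lower order. Summing this recursion proves the claim.

Let $\varphi_i=\cP^i\cA f$. The derivative bounds and \eqref{eq:moments} give $\|\varphi_i-\varphi_i(0)\|_{r,B+1}\le Ce^{-c_0hKi}$. Since $\cP$ fixes constants, \eqref{eq:local} yields
\[
|\varphi_i(0)-\pi(f)|\le|\varphi_i(0)-\pi(\varphi_i)|+\sum_{l<i}|\pi(\cP\varphi_l)-\pi(\varphi_l)|+|\pi(\cA f)-\pi(f)|\le C(e^{-c_0hKi}+h^p).
\]
Under independent blocks, $\E F$ is an average of values $\varphi_i(0)$ with $Ki\ge\Lambda$. Hence $|\E F-\pi(f)|\le C(n^{-2}+h^p)$. Finally, $\E F^2\le C$ by \eqref{eq:moments}, and both epochs are good with probability at least $1-2n^{-2}$. By the Cauchy--Schwarz inequality, conditioning on this event changes the mean of $F$ by at most $C/n$.
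\end{proof}

Two lemmas handle $(\mathrm{III})$. The first takes the place of a variation bound.

\begin{lemma}[A small approximating space]
\label{lem:width}
There is a linear space $\cH$ of real functions on $\cZ^2$ with $\log\dim\cH\le C\lambda^{1-\beta_0}\log\lambda$ and the following property. For every $(U,f,\theta_0)\in\cF$, some $H\in\cH$ satisfies $|F-H|\le\lambda^C/n$ on $\cZ^2$.
\end{lemma}

\begin{proof}
Throughout, $(z,z')\in\cZ^2$ and $\theta_0=0,\theta_1,\dots,\theta_{2\Lambda}$ is the trajectory that defines $F$. Let $\cQ$ be the set of cubes within distance $1$ of the ball in \eqref{eq:radius}.

\emph{A trajectory meets few cubes.} Lemma~\ref{lem:path} and Young's convolution inequality give $\sum_{t\le2\tau}(\varrho_t^2+R_t^2)\le C\lambda$. Put $R=\lambda^{1/(d+1)}$, and treat the stages with $R_t\le R$ and with $R_t>R$ separately. The number of cubes within distance $1$ of the trajectory is at most
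\begin{equation}
\label{eq:cubes}
CR^d+\frac CR\sum_{t\le2\tau}R_t(\varrho_t+R_t)\le C\lambda^{d/(d+1)}.
\end{equation}

\emph{Local expansions.} Since $\kappa>1$, there is a function $\chi$ that equals $1$ on $[-1,2]^d$, vanishes outside $[-3,3]^d$, and satisfies $|\partial^\alpha\chi|\le C^{|\alpha|+1}(|\alpha|!)^\kappa$. For $Q=a+[0,1)^d\in\cQ$, expand $\chi(\cdot-a)\nabla U$ and $\chi(\cdot-a)f$ in the functions $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$, $\omega\in\Z^d$, on the period cell centered at $a$. Their derivatives of order $j$ are at most $\lambda^CC^j(j!)^\kappa$. Integrating by parts $\lfloor c\|\omega\|^{1/\kappa}\rfloor$ times bounds the coefficients by $\lambda^C\exp(-c\|\omega\|^{1/\kappa})$.

Truncate at $\|\omega\|\le\Omega:=\lambda^{2\kappa}$. This gives trigonometric polynomials $g_Q$ and $f_Q$ with
\begin{equation}
\label{eq:trig}
\|g_Q-\nabla U\|+\|\nabla g_Q-\nabla^2U\|+|f_Q-f|\le1/n\qquad\text{on }a+[-1,2]^d.
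\end{equation}
Let $\varepsilon=\exp(-\lambda^{\beta_0})$. For large $n$ we have $1/n\le\varepsilon^3$, and $\varepsilon$ is smaller than any fixed negative power of $\lambda$. Round each coefficient of $g_Q$ toward zero to a multiple of $\varepsilon^3$. Call the result $\hat g_Q$, and put $r_Q=g_Q-\hat g_Q$. On the complex strip $\|\operatorname{Im}x\|\le1/\Omega$, the derivatives of order at most two of $\hat g_Q$ and $f_Q$ are bounded by $\lambda^C$. Those of $r_Q$ are bounded by $\lambda^C\varepsilon^3$.

Each $\hat g_Q$ belongs to the set $\mathcal G$ of trigonometric polynomials with frequencies $\|\omega\|\le C\lambda^{\beta_0\kappa}$ and coefficients in $\varepsilon^3\Z\cap[-\lambda^C,\lambda^C]$. This set does not depend on $U$, and $\log|\mathcal G|\le C\lambda^{\beta_0(\kappa d+1)}$.

\emph{Transcripts.} Define a reference trajectory by $\hat\theta_0=0$ and
\begin{equation}
\label{eq:ref}
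\hat\theta_{k+1}=\hat\theta_k-h_{k+1}\hat g_{Q_k}(\hat\theta_k)+\eta_{k+1},\qquad Q_k=\text{the cube containing }\hat\theta_k.
\end{equation}
As long as $Q_k\in\cQ$, inequality \eqref{eq:contract} gives
\[
\|\hat\theta_{k+1}-\theta_{k+1}\|\le(1-Mh_{k+1})\|\hat\theta_k-\theta_k\|+h_{k+1}\lambda^C\varepsilon^3.
\]
By induction $\|\hat\theta_k-\theta_k\|\le\varepsilon$ for all $k$. So every $Q_k$ lies in $\cQ$, and the number of distinct $Q_k$ obeys \eqref{eq:cubes}.

A \emph{transcript} $\st$ consists of a set $\cS\subset\cQ$ whose size obeys \eqref{eq:cubes}, together with an element of $\mathcal G$ for each cube of $\cS$. By the definition of $\beta_0$, the logarithm of the number of transcripts is at most
\[
C\lambda^{d/(d+1)}\big(\log\lambda+\lambda^{\beta_0(\kappa d+1)}\big)\le C\lambda^{1-\beta_0}.
\]
Let $\cZ_\st$ be the set of pairs $(z,z')$ for which \eqref{eq:ref}, run with the polynomials listed in $\st$, stays in the cubes of $\cS$ and visits all of them. This set is defined without reference to $U$. Say that $\st$ \emph{agrees} with $U$ if its polynomials are the $\hat g_Q$ computed from $U$. For given $U$ and $(z,z')$, exactly one transcript agrees with $U$ and has $(z,z')\in\cZ_\st$, namely the one whose cubes are those visited by the reference trajectory. Thus the sets $\cZ_\st$, for $\st$ agreeing with $U$, partition $\cZ^2$.

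\emph{Expansion on one part.} For $\zeta\in\mathbb C$, put $x_0=0$ and
\begin{equation}
\label{eq:complex}
x_{k+1}=x_k-h_{k+1}(\hat g_{Q_k}+\zeta r_{Q_k})(x_k)+\eta_{k+1},\qquad\Psi(\zeta)=\frac1\Lambda\sum_{k=\Lambda}^{2\Lambda-1}f_{Q_k}(x_k).
\end{equation}
The cubes $Q_k$ are those of \eqref{eq:ref} and do not depend on $\zeta$, so $\Psi$ is entire. Let $|\zeta|\le1/\varepsilon$ and $e_k=x_k-\hat\theta_k$. If $\|e_k\|\le\varepsilon$, then \eqref{eq:trig} and the bounds on the strip give
\[
\big\|\hat g_{Q_k}(x_k)-\hat g_{Q_k}(\hat\theta_k)-\nabla^2U(\hat\theta_k)e_k\big\|+\|\zeta r_{Q_k}(x_k)\|\le\lambda^C\varepsilon^2.
\]
The real symmetric matrix $I-h_{k+1}\nabla^2U(\hat\theta_k)$ has norm at most $1-Mh_{k+1}$ on $\mathbb C^d$. Hence
\[
\|e_{k+1}\|\le(1-Mh_{k+1})\varepsilon+h_{k+1}\lambda^C\varepsilon^2\le\varepsilon.
\]
By induction $\|e_k\|\le\varepsilon$ for all $k$, and so $|\Psi(\zeta)|\le\lambda^C$ for $|\zeta|\le1/\varepsilon$.

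At $\zeta=1$ the points $x_k$ are real and lie where \eqref{eq:trig} applies. Then \eqref{eq:contract} gives $\|x_k-\theta_k\|\le1/(Mn)$, so $|\Psi(1)-F(z,z')|\le\lambda^C/n$. Let $m=\lceil\lambda^{1-\beta_0}\rceil$, so that $\varepsilon^m\le1/n$. Let $\Psi_m$ be the Taylor polynomial of $\Psi$ of degree $m$ at $0$. Cauchy's estimates give
\begin{equation}
\label{eq:taylor}
|\Psi_m(1)-F(z,z')|\le\lambda^C/n.
\end{equation}

\emph{The space.} Fix a transcript $\st$ and $(z,z')\in\cZ_\st$. Regard the coefficients of $(r_Q)_{Q\in\cS}$ and $(f_Q)_{Q\in\cS}$ as free variables $\mathbf a$ and $\mathbf b$. There are at most $\lambda^C$ of them. Then \eqref{eq:complex} defines an entire function of $\zeta\mathbf a$ that is linear in $\mathbf b$ and is determined by $(\st,z,z')$. Therefore
\[
\Psi_m(1)=\sum_{|\alpha|\le m}\sum_i\mathbf a^\alpha b_i\,\phi_{\st,\alpha,i}(z,z'),
\]
where the real functions $\phi_{\st,\alpha,i}$ on $\cZ_\st$ do not depend on $U$ or $f$. Extend them by zero, and let $\cH$ be their span over all $\st,\alpha,i$. The logarithm of their number is at most $C\lambda^{1-\beta_0}+C(m+1)\log\lambda$.

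Given $U$ and $f$, sum the last display over the transcripts that agree with $U$, using the actual coefficients $\mathbf a,\mathbf b$ for each. The sum lies in $\cH$. By the partition property and \eqref{eq:taylor}, it is within $\lambda^C/n$ of $F$ on all of $\cZ^2$.
\end{proof}

\begin{lemma}[Balancing neighboring epochs]
\label{lem:round}
For any linear space $\cH$ of real functions on $\cZ^2$, there are $z_1,\dots,z_N\in\cZ$ that satisfy \eqref{eq:balance}.
\end{lemma}

\begin{proof}
Let $D=\dim\cH$. For probability laws $\mu_1,\dots,\mu_N$ on $\cZ$, define a functional on $\cH$ by $\Xi(H)=\sum_{i=2}^N(\mu_{i-1}\otimes\mu_i)(H)$. Start with all $\mu_i=\nu_*$.

Hold the laws with even index fixed. Then $\Xi$ is jointly linear in the laws with odd index. Suppose that more than $D$ of these are not point masses, and choose distinct support points $u_i,u_i'$ for each of them. By linear dependence, there is a nonzero vector $(t_i)$ such that adding $t_i(\delta_{u_i}-\delta_{u_i'})$ to the $\mu_i$ leaves $\Xi$ unchanged. Scale this vector until some mass first reaches zero. The total size of the supports decreases, so after finitely many repetitions at most $D$ odd laws are not point masses.

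Replace each of those by a point mass in its support. Each replacement affects at most two terms, each by at most $2\|H\|_\infty$. So $\Xi(H)$ changes by at most $4D\|H\|_\infty$. Now hold the odd laws fixed and treat the even laws in the same way. All laws are then point masses $\delta_{z_i}$, and the total change is at most $8D\|H\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $\cH$ from Lemma~\ref{lem:width} and $z_1,\dots,z_N$ from Lemma~\ref{lem:round}, and use the first $n$ steps. On the ball \eqref{eq:radius}, both $|f|$ and $\|\nabla f\|$ are at most $\lambda^C$. Also $\Lambda\le C\lambda/h$. Hence the last term of \eqref{eq:decomp} is at most $\lambda^C/(nh)$. An epoch contracts by $n^{-2}$, so $(\mathrm I)\le\lambda^Cn^{-2}$. Lemma~\ref{lem:bias} bounds $(\mathrm{II})$.

The approximation $H$ of Lemma~\ref{lem:width} has $\|H\|_\infty\le\lambda^C$. So \eqref{eq:balance} gives
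\[
(\mathrm{III})\le\frac{8\Lambda\dim(\cH)\lambda^C}n+\frac{2\lambda^C}n\le\frac{\exp(C\lambda^{1-\beta_0}\log\lambda)}{nh}.
\]
Since $\beta<\beta_0$, the sum of these bounds is at most $C\big(e^{\lambda^{1-\beta}}/(nh)+h^p\big)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

(a) For $m\ge2$, let $\cF_m$ be the class with $M=1/m$ and $L=B=\kappa=m$. These classes increase, and every class $\cF$ is contained in one of them. Apply Theorem~\ref{thm} to $\cF_m$ with $J=m$, distinct $s_j\in[1-1/m,1]$, and $h=n^{-1/(2m+2)}$. There is $n_m$ such that, for $n\ge n_m$, we have $h\le1/m$ and the worst-case error is at most $n^{-1+1/m}$. Take $n_m$ strictly increasing, and use the $m$th construction for $n_m\le n<n_{m+1}$. Fill the first rows arbitrarily. This proves (a). The ratio of the step sizes within a row tends to one, and the step sizes tend to zero.

(b) Let $U_\sigma$ and $f_\sigma$ be the convolutions of $U$ and $f$ with $\mathcal N(0,\sigma^2I)$. Then $U_\sigma$ satisfies Assumption~\ref{as:convex} with the same constants. The derivative $\partial^\alpha$ of the Gaussian density has $L^1$ norm at most $\sigma^{-|\alpha|}\sqrt{\alpha!}$. So $(U_\sigma,f_\sigma,\theta_0)$ satisfies Assumption~\ref{as:gevrey} with $\kappa=1$ and some $B$, and (a) applies to it.

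We have $\|\nabla U_\sigma-\nabla U\|\le L\sqrt d\,\sigma$ and $|f_\sigma-f|\le\sqrt d\,\sigma$. For large $n$, \eqref{eq:contract} shows that the trajectories for $U$ and $U_\sigma$ stay within $(L/M)\sqrt d\,\sigma$ of each other. Synchronous coupling of the two Langevin diffusions gives the same bound for the $1$-Wasserstein distance between the two targets. Replacing $f$ by $f_\sigma$ costs $\sqrt d\,\sigma$ in the average and the same in the expectation. Adding these four errors proves (b), with the finitely many remaining $n$ absorbed into $C_\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Let $\mathbf e_1$ be the first coordinate vector. Take $U_\pm(x)=\frac M2\|x\mp\mathbf e_1/M\|^2$, $f(x)=x_1$ and $\theta_0=0$. The true means are $\pm1/M$. With common inputs, the two trajectories differ at step $k$ by $\frac2M\big(1-\prod_{i\le k}(1-Mh_i)\big)\mathbf e_1$. So the two signed errors differ by
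\[
\frac2{Mn}\sum_{k=1}^n\prod_{i\le k}(1-Mh_i)\ge\frac2{Mn}\sum_{k=1}^n(1-Mh)^k\ge\frac{1-e^{-M}}{M^2nh}.
\]
One of the errors is at least half of this in absolute value.

(b) Since $\kappa>1$, there is a nondecreasing Gevrey function $\psi$ of order $\kappa$ that equals $0$ on $(-\infty,0]$ and a constant $c_1>0$ on $[w,\infty)$. By stretching and scaling it, we may assume that all translates $\psi(x_1-t)$ satisfy the bound on $f$ in Assumption~\ref{as:gevrey}. Choose $t$ with $\pi(x_1>t)=1/(2n)$. Then $0\le t\le C\sqrt{\log n}$.

If some point has first coordinate at least $t+w$, take $f=\psi(x_1-t)$. Its average is at least $c_1/n$, while $\pi(f)\le c_1/(2n)$. Otherwise take $f=\psi(x_1-t-w)$. Its average is zero, while the usual two-sided Gaussian tail bounds give $\pi(f)\ge c_1\pi(x_1>t+2w)\ge c\,n^{-1}e^{-C\sqrt{\log n}}$. \qed

\subsection{Proof of Proposition~\ref{prop:hk}}

Consider a function of finite Hardy--Krause variation. Take increments in one fixed coordinate over pairwise disjoint intervals, with the other coordinates chosen arbitrarily for each increment. These increments are absolutely summable. Indeed, by inclusion--exclusion each is a signed sum of mixed differences over boxes, at most one on each face through $(1,\dots,1)$. On each face, the boxes that belong to different increments are disjoint.

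The map $T(x)=x-h\nabla U(x)$ is $1$-Lipschitz, and it is onto because $hL<1$. Choose $b_j$ with $T(b_j)=2^j(1,\dots,1)$. For $z\in\R^d$, use the inputs that give $\eta_1=\dots=\eta_{\ell-2}=0$, $\eta_{\ell-1}=b_j$ and $\eta_\ell=z-T(b_j)$. At these inputs $\bar f_\ell=\int f(z+y)\,\mu_j(\rd y)$, where $\mu_j$ is the law of
\[
T\big(T^{\ell-1}(x)+b_j\big)-T(b_j),\qquad x\sim\pi.
\]
This vector has norm at most $\|T^{\ell-1}(x)\|$. So the $\mu_j$ are tight, and a subsequence converges weakly to a probability measure $\mu$.

Let $z$ and $z'$ differ in one coordinate. The corresponding inputs differ in one coordinate, over intervals that are pairwise disjoint for large $j$. The increments of $\bar f_\ell$ therefore tend to zero, and $\int f(z+y)\,\mu(\rd y)=\int f(z'+y)\,\mu(\rd y)$. This proves the first claim.

If $\pi$ is Gaussian, then $T$ is affine and $\mu$ is Gaussian. Its characteristic function has no zeros. Subtracting the constant from $f$ and taking Fourier transforms of tempered distributions shows that $f$ is constant. \qed

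\subsection{Computing the driving sequence}
\label{sec:compute}

The set $\cZ$ is very large, but it need not be enumerated. Fix the class parameters and $\nu$, and suppose $nh\ge1$. Draw $n^2$ independent good epochs by rejection, and start the rounding of Lemma~\ref{lem:round} from their empirical law $\hat\nu$ in place of $\nu_*$.

For each fixed $H$, the usual bias and variance bounds for a V-statistic give $\E|\hat\nu^{\otimes2}(H)-\nu_*^{\otimes2}(H)|\le C\|H\|_\infty/n$. By Auerbach's lemma, $(\cH,\|\cdot\|_\infty)$ has a basis of unit vectors whose coordinate functionals have norm one. Hence
\[
\E\sup_{H\in\cH,\ \|H\|_\infty\le1}|\hat\nu^{\otimes2}(H)-\nu_*^{\otimes2}(H)|\le C\dim(\cH)/n.
\]
This extra error is absorbed by the first term of Theorem~\ref{thm}. So the expected worst-case error over $\cF$ of the resulting sequence obeys the same bound.

There are $n^{o(1)}$ spanning functions $\phi_{\st,\alpha,i}$. They can be evaluated at each of the $n^4$ sampled pairs by running \eqref{eq:ref} and \eqref{eq:complex} for $2\Lambda=O(n\log n)$ steps, in power series truncated at degree $m$. The rounding solves at most $Nn^2$ linear systems. The expected cost is therefore polynomial in $n$, counting real arithmetic and elementary functions at unit cost.

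\end{document}
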